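# Bounded repacking for the high-multiplicity bin packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-multiplicity bin packing problem, objects of $C$ different weights are packed into bins of capacity $D$, and objects of equal weight are interchangeable. We let objects be inserted and deleted one at a time. We ask how close to optimal the packing can be kept if the number of bins changed by each update must be bounded in terms of $C$ alone. For $C=2$, an optimal packing can be maintained by changing at most 3 bins per update. For $C=3$, at most 11 bins per update suffice if one additional bin is allowed. This bin cannot be spared: staying optimal may force $\Omega(D^{1/3})$ bins to change in a single update. For $C\ge 4$, there are weights for which every asymptotically exact policy changes $\Omega(D^{1/3})$ bins in some update, even if objects are never deleted.

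## 1. Introduction

The high-multiplicity bin packing problem with $C$ weights is the following.

BP$C$ Given distinct positive integer weights $p_1,\dots,p_C$, a larger integer capacity $D$, and $q_j\ge0$ objects of each weight $p_j$, pack all the objects into as few bins as possible.

We write $b^\star(q)$ for the optimal value. Filippi and Agnetis [5] gave an algorithm, polynomial for fixed $C$, that uses at most $b^\star(q)+C-2$ bins. It expresses $q$ as a nonnegative combination of $C$ *spanning patterns*, which are vertices of one facet of the knapsack polytope. It then rounds the coefficients down and packs the remainder separately.

Such a solution is described by a few numbers that depend linearly on $q$, so one may hope that it hardly changes when a single object comes or goes. This suggests a dynamic version of the problem.

DBP$C$ Given $p$ and $D$, and starting from $q=0$, objects are inserted or deleted one at a time. Keep a packing of the current objects that uses few bins, while changing the content of few bins at each update.

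We call a rule for doing so a *policy*. Its *error* is the supremum of the number of bins used in excess of $b^\star(q)$. Its *recourse* is the supremum of the number of bins changed by one update. It is *asymptotically exact* if the excess is $o(b^\star(q))$, and *memoryless* if its packing depends only on the current $q$. Our question is: *what is the least error that can be guaranteed with a recourse depending on $C$ alone?*

For the static problem, the bound $C-2$ has been superseded. The case $C=2$ was first solved by McCormick, Smallwood and Spieksma [13]. Jansen and Solis-Oba [11] obtained error 1 for every fixed $C$, Goemans and Rothvoss [6] gave an exact polynomial algorithm, and Koana and Kumabe [12] gave a fixed-parameter one. These papers do not compare the solutions of neighboring instances.

For the dynamic problem, the known results offer two options. First, the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [2], brought to online scheduling and packing in [14, 3], gives error 0 with a recourse that is polynomial in $D$ for fixed $C$. This is exponential in the input size. Second, the algorithm of Berndt, Jansen and Klein [1] handles arbitrary weights with an amount of repacking polynomial in $1/\varepsilon$, but its error bound contains the term $\varepsilon b^\star$. The lower bounds in [1, 3] concern the weight moved relative to the weight of the updated object, and they use an unbounded number of distinct weights. If one bounds the number of moved *objects* instead of changed bins, the best asymptotic ratio for arbitrary weights is about 1.387 [4, 7]. We are not aware of earlier work on the question above.

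We answer it for every $C\ge2$. The least error is $0$ for $C=2$, it is $1$ for $C=3$, and no finite error is attainable for $C\ge4$. More precisely:

- For $C=2$ there is a memoryless policy with error 0 and recourse at most 3 (Theorem 1).
- For $C=3$ there is a memoryless policy with error at most 1 and recourse at most 11. The additional bin holds a single object (Theorem 2).
- For $C=3$, error 0 may require recourse $\Omega(D^{1/3})$ (Theorem 3).
- For $C\ge4$, asymptotic exactness may require recourse $\Omega(D^{1/3})$, even under insertions only (Theorem 4).

The lower bounds hold even if the policy knows all the updates in advance. Thus the guarantee $C-2$ is exactly the best one compatible with bounded repacking when $C\in\{2,3\}$, and it is out of reach when $C\ge4$.

The method is as follows. For the upper bounds we keep the scheme of [5], but we prescribe the spanning patterns, whose choice is left free there. With three weights, a careless choice gives unbounded recourse. It is enough, however, to include the *lightest* vertex of the facet. The lower bound for three weights traps the free space in pieces too small to be collected. The one for four weights uses a facet that leaves no choice of spanning patterns.

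Section 2 fixes the notation and the rounding procedure. Sections 3 and 4 deal with two and three weights, Section 5 deals with four or more, and Section 6 concludes.

## 2. Preliminaries

The *slack* of $x\in\mathbb R^C$ is $s(x)\equiv D-p^Tx$. A *feasible bin pattern*, or *pattern*, is an integer vector $x\ge0$ with $s(x)\ge0$. We say that $x$ is *lighter* than $y$ if $s(x)>s(y)$. We write $e_j$ for the $j$th unit vector and $\alpha^+\equiv\max\{\alpha,0\}$.

A solution $\sigma$ for $q$ specifies the number $n_x(\sigma)$ of bins filled with each nonzero pattern $x$, so that $\sum_x n_x(\sigma)x=q$. It uses $b(\sigma)\equiv\sum_x n_x(\sigma)$ bins. The number of bins whose content must change to turn $\sigma$ into $\sigma'$, counting opened and emptied bins, is
$$d(\sigma,\sigma')\equiv\max\{b(\sigma),b(\sigma')\}-\sum_x\min\{n_x(\sigma),n_x(\sigma')\}.$$
This is the larger of $\sum_x(n_x(\sigma)-n_x(\sigma'))^+$ and $\sum_x(n_x(\sigma')-n_x(\sigma))^+$, so $d$ satisfies the triangle inequality. An *update* replaces $q$ by $q+e_j$, or by $q-e_j$ if $q_j>0$. Recourse is measured by $d$.

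*Remark 1.* If a deletion names a particular object, the recourse grows by at most one. Indeed, if the object lies in a bin that the policy meant to keep, we replace it by an object of equal weight from the changed bins.

The *knapsack polytope* $P$ is the convex hull of the patterns. It contains the unit vectors, and $0\le x\le y\in P$ implies $x\in P$. We call a facet *upper* if it misses the origin. Each upper facet is defined by an inequality
$$c^Tx\le1,\qquad\text{with } 0\le c_j\le1\text{ for all }j. \tag{1}$$
For real $q\ge0$, let $\widetilde b(q)$ be the maximum of $c^Tq$ over these inequalities. For integer $q$, summing (1) over the bins gives the bound $b^\star(q)\ge\lceil\widetilde b(q)\rceil$ used in [5].

Let $\mathcal T$ be a triangulation of the union of the upper facets, whose vertices are vertices of $P$. The cones over its simplices subdivide the nonnegative orthant. Hence every real $q\ge0$ has a unique representation
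$$q=\sum_v\lambda_v(q)\,v,\qquad\lambda(q)\ge0, \tag{2}$$
supported on the vertices of one simplex. The map $\lambda$ is continuous, it is linear on each cone, and $\sum_v\lambda_v(q)=\widetilde b(q)$.

For $C\in\{2,3\}$ and a fixed $\mathcal T$, we use the following memoryless policy. Apart from Case $(iii)$, it is the rounding of [5, Lemma 3].

**Algorithm 1**

*Step 1.* Compute $\lambda(q)$, and fill $\lfloor\lambda_v(q)\rfloor$ bins with each pattern $v$.

*Step 2.* Let $w$ be the vector of remaining objects, and let $\Phi<C$ be the sum of the fractional parts of the $\lambda_v(q)$.

Case $(i)$: $\Phi\le1$. Then $w\in P$. Put $w$ in one bin.

Case $(ii)$: $\Phi>C-1$. Then $w$ is at most the sum of the $C$ spanning patterns. Distribute it among $C$ bins, each holding part of one of these patterns.

Case $(iii)$: $C=3$ and $1<\Phi\le2$. Write $w=2x+h$, with $x$ integer and $h\in\{0,1\}^3$, and fill two bins with $x$. If $h\ne0$, put its heaviest object alone in a third bin, and add its other objects to the first two bins, at most one to each.

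*Step 3.* Discard empty bins and return the resulting solution $\sigma(q)$.

Case $(iii)$ is feasible. We have $p^Tw\le2D$, so $s(x)\ge p^Th/2$, and every object of $h$ other than the heaviest weighs at most $p^Th/2$.

Not counting the third bin of Case $(iii)$, Step 2 uses at most $\lceil\Phi\rceil$ nonempty bins. So all the objects fit in $\lceil\widetilde b(q)\rceil\le b^\star(q)$ bins, except for at most one object when $C=3$.

To bound the recourse, consider the $C\times C$ matrices $V$ whose columns are the vertices of a maximal simplex of $\mathcal T$. Define
$$\kappa(\mathcal T)\equiv\max_{V,\,j}\ \sum_{i=1}^C\big((V^{-1}e_j)_i\big)^+ .$$

**Lemma 1.** *The recourse of Algorithm 1 is strictly less than $\kappa(\mathcal T)+2C-1$.*

*Proof.* If the simplex of $V$ lies on the facet (1), then the entries of $V^{-1}e_j$ sum to $c_j\ge0$. So its negative entries also sum, in absolute value, to at most $\kappa(\mathcal T)$.

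Let $q$ and $q'$ differ by one update. Cutting the segment between them into pieces on which $\lambda$ is linear, we obtain
$$\sum_v(\lambda_v(q)-\lambda_v(q'))^+\le\kappa(\mathcal T).$$
Put $m_v\equiv\min\{\lambda_v(q),\lambda_v(q')\}$. At most $C$ of these numbers are nonzero, so $\sigma(q)$ and $\sigma(q')$ have at least
$$\sum_v\lfloor m_v\rfloor\ge\sum_v m_v-C\ge\widetilde b(q)-\kappa(\mathcal T)-C$$
bins in common. Also $b(\sigma(q))\le\lceil\widetilde b(q)\rceil+C-2<\widetilde b(q)+C-1$. Subtracting, and repeating the argument with $q$ and $q'$ exchanged, gives the claim. □

## 3. Two weights

When $C=2$, the upper facets are edges, and they form the triangulation $\mathcal T$.

**Lemma 2.** *If $C=2$, then $\kappa(\mathcal T)\le1$.*

*Proof.* By (1), the endpoints $y,z$ of an upper edge can be labeled so that $y_1\ge z_1$ and $y_2\le z_2$. For $V\equiv[y,z]$ we have
$$\det V=(y_1-z_1)z_2+z_1(z_2-y_2)>0,\qquad V^{-1}e_1=\frac{1}{\det V}\begin{pmatrix}z_2\\-y_2\end{pmatrix}.$$
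If $y_1>z_1$, then $\det V\ge z_2$. If $y_1=z_1$, the edge is vertical and reaches the axis, so $y_2=0$ and $\det V=y_1z_2\ge z_2$. In both cases the positive entry of $V^{-1}e_1$ is at most 1. The argument for $e_2$ is symmetric. □

As in [5], Harvey's algorithm [9] lists the edges of $P$ with $O(\log D)$ arithmetic operations, and scanning them locates $q$. Lemmas 1 and 2 give the following result.

**Theorem 1.** *For $C=2$ and any $p$ and $D$, Algorithm 1 maintains an optimal solution with recourse at most 3. Each solution is computed with $O(\log D)$ arithmetic operations.*

## 4. Three weights

When $C=3$, the upper facets are polygons, and the way they are triangulated matters. Let $A\ge2$ be an integer, put $L\equiv2A+1$, and take
$$p=2L\,(1,1,A+1)+(-1,0,A-1),\qquad D=2L^2 .$$
Every pattern has $x_1<2L$, and therefore satisfies $x_1+x_2+(A+1)x_3\le L$. This inequality defines a trapezoidal facet with vertices
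$$y=(L,0,0),\quad z=(0,L,0),\quad v=(A-1,1,1),\quad v'=(A,0,1).$$
If we draw the diagonal $zv'$, then $\lambda_v(q)=Aq_3-q_1$ on the cone over $z,v,v'$. Inside this cone, one insertion raises the multiplicity of $v$ by $A$.

The other diagonal starts at $y$, the lightest vertex of the facet. We show that diagonals of this kind are always safe.

### 4.1. The lightest vertex of a facet

The next lemma says that three vertices can be nearly dependent only if their plane contains a lighter pattern. Testing a vertex by reflecting another pattern through it goes back at least to Hayes and Larman [10].

**Lemma 3.** *Let $v,y,z$ be distinct vertices of $P$. Suppose that*
$$v=\alpha y+\beta z+u,\qquad\alpha,\beta\ge0,\qquad|\alpha+\beta-1|\le\tfrac16,\qquad\|u\|_\infty\le\tfrac16 . \tag{3}$$
*Then the affine hull of $v,y,z$ contains a pattern that is lighter than each of them.*

*Proof.* We repeatedly use the fact that an integer vector whose entries all exceed $-1$ is nonnegative.

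We first reduce to $\alpha,\beta\le1$. Suppose that $\alpha>1$. Then $\beta<1/6$, and the integer vector $v-y=(\alpha-1)y+\beta z+u$ is nonnegative. If $y_j>0$, then $v_j=y_j$, since otherwise $y+e_j$ and $y-e_j$ would be patterns and $y$ would not be a vertex. For such $j$ it follows that $0\le\beta z_j\le-u_j\le1/6$.

Put $u'\equiv v-y-\beta z$. Then $u'_j=-\beta z_j$ if $y_j>0$, and $u'_j=u_j$ if $y_j=0$. So (3) also holds with $(1,\beta,u')$ in place of $(\alpha,\beta,u)$. The case $\beta>1$ is symmetric.

We may therefore assume that $\alpha,\beta\le1$ and, by symmetry, that $s(y)\ge s(z)$. We claim that
$$2s(v)<s(y)+s(z). \tag{4}$$

If $\beta\ge1/2$, the integer vector $2v-z=2\alpha y+(2\beta-1)z+2u$ is nonnegative. It is not a pattern, because $v$ is a vertex. So its slack is negative, that is,
$$2s(v)<s(z). \tag{5}$$
If $\alpha\ge1/2$, we get $2s(v)<s(y)$ in the same way. If both coefficients are less than $1/2$, then both exceed $1/3$, and
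$$3v-y-z=(3\alpha-1)y+(3\beta-1)z+3u$$
is nonnegative. Again it is not a pattern, since $v$ is the average of this vector, $y$ and $z$. Hence $3s(v)<s(y)+s(z)$. Slacks of patterns are nonnegative, so (4) holds in every case.

By (4), $s(v)<s(y)$. It remains to find a nonnegative integer vector $x$ in the affine hull with $s(x)>s(y)$. There are two cases.

*Case 1.* $\beta\ge1/2$. Take
$$x\equiv y+z-v=(1-\alpha)y+(1-\beta)z-u .$$
This vector is nonnegative, and $s(x)=s(y)+s(z)-s(v)>s(y)$ by (5).

*Case 2.* $\beta<1/2$. Take
$$x\equiv2y+z-2v=2(1-\alpha)y+(1-2\beta)z-2u .$$
This vector is nonnegative, and $s(x)=2s(y)+s(z)-2s(v)>s(y)$ by (4). □

Now let $C=3$. In each upper facet, choose a vertex of minimum weight and draw all the diagonals from it. No edge of $P$ is subdivided, so these triangles form a triangulation of the union of the upper facets. We denote it by $\mathcal T^\star$.

**Lemma 4.** *For any three weights and any capacity, $\kappa(\mathcal T^\star)<7$.*

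*Proof.* Let $V$ correspond to a triangle of $\mathcal T^\star$ on a facet $F$, and put $\mu\equiv V^{-1}e_j$. By (1), the entries of $\mu$ sum to some $c_j\in[0,1]$. If $\mu\ge0$, there is nothing to prove.

Otherwise both signs occur among the three entries, and one of the two signs occurs exactly once, say at the vertex $v$. Calling the other vertices $y$ and $z$, we have
$$v=-\frac{\mu_y}{\mu_v}\,y-\frac{\mu_z}{\mu_v}\,z+\frac{e_j}{\mu_v}.$$
The coefficients of $y$ and $z$ are nonnegative, and their sum is $1-c_j/\mu_v$.

If $|\mu_v|\ge6$, Lemma 3 yields a pattern in the plane of $F$, hence in $F$, that is lighter than $v$, $y$ and $z$. This is impossible, because one of these three vertices minimizes the weight over $F$. So $|\mu_v|<6$, and the positive entries of $\mu$ sum to at most $|\mu_v|+c_j<7$. □

### 4.2. A policy with one additional bin

In fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time [8]. So $\mathcal T^\star$ can be built, and $q$ located in it, with a number of arithmetic operations polynomial in $\log D$. Lemmas 1 and 4 now give the following result.

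**Theorem 2.** *For $C=3$ and any $p$ and $D$, Algorithm 1 with the triangulation $\mathcal T^\star$ has recourse at most 11. It packs all the objects in at most $b^\star(q)$ bins, except possibly for one object, which takes an additional bin. Each solution is computed with a number of arithmetic operations polynomial in $\log D$.*

### 4.3. The additional bin is necessary

For an integer $A\ge3$, define
$$p_2\equiv(A-1)(2A-1),\quad p_3\equiv(A-1)(2A+1),\quad p_1\equiv p_2+p_3-1,\quad D\equiv(A-1)(4A^2-1). \tag{6}$$
With these data, the possible slacks of a bin have a long gap.

**Lemma 5.** *Under (6), every pattern $x$ satisfies $s(x)\le1$ or $s(x)\ge A-1$.*

*Proof.* Put
$$k\equiv(2A-1)(x_1+x_2)+(2A+1)(x_1+x_3)-(4A^2-1),$$
so that $s(x)=x_1-k(A-1)$.

*Case 1.* $k\le-1$. Then $s(x)\ge A-1$.

*Case 2.* $k=0$. The numbers $2A-1$ and $2A+1$ are coprime, and their product is $4A^2-1$. So one of $x_1+x_2$ and $x_1+x_3$ vanishes. Hence $x_1=0$ and $s(x)=0$.

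*Case 3.* $k\ge1$. The definition of $k$ gives $4Ax_1\le4A^2-1+k$. Therefore
$$s(x)\le A+\frac{k-1}{4A}-k(A-1)=1-(k-1)\Big(A-1-\frac1{4A}\Big)\le1 .\qquad\square$$

**Theorem 3.** *For the three weights in (6), every policy with error 0 has recourse at least $(A-2)/3=\Omega(D^{1/3})$. This holds even if the sequence of insertions and deletions is known in advance.*

*Proof.* The patterns
$$v\equiv(A-1,1,1),\qquad y\equiv(0,2A+1,0),\qquad z\equiv(0,0,2A-1)$$
have slack 0, and $v'\equiv(A,0,0)$ has slack 1. For $t=0,1,\dots,D$, put
$$q^t\equiv(D-t)v+tv'+Dy+Dz .$$
We first insert the objects of $q^0$, and then visit $q^1,\dots,q^D$ in order. Since $v'-v=(1,-1,-1)$, each step takes three updates and lowers the total weight by 1.

By its definition, $q^t$ fits in $3D$ bins, and its weight is $3D^2-t$. So $b^\star(q^t)=3D$ for $t<D$. For $t=D$, we use the identity
$$D(v'-v)=(4A^2-1)v-A(2A-1)y-A(2A+1)z .$$
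Since $D\ge A(2A+1)$, adding the right-hand side to $Dv+Dy+Dz$ gives a solution for $q^D$ with $3D-1$ full bins. Hence $b^\star(q^D)=3D-1$.

Suppose that a policy has error 0 and recourse $r<(A-2)/3$, and let $\sigma_t$ be its solution for $q^t$. We show by induction that, for $t<D$, every bin of $\sigma_t$ has slack at most 1. For $t=0$ the total slack is 0, so the claim holds.

Assume the claim for some $t<D$, and cancel the bins common to $\sigma_t$ and $\sigma_{t+1}$. At most $3r$ bins of $\sigma_t$ remain, and their total slack is at most $3r$. So the remaining bins of $\sigma_{t+1}$ have total slack at most
$$3r+1+D\,\big(b(\sigma_{t+1})-b(\sigma_t)\big). \tag{7}$$
If $t+1<D$, then (7) equals $3r+1<A-1$. By Lemma 5 each of these bins has slack at most 1, which completes the induction.

For $t=D-1$, however, (7) equals $3r+1-D<0$, a contradiction. □

In the last step of this sequence the free space amounts to a whole bin. A policy with small recourse holds it as $D$ separate units, and Lemma 5 has prevented it from ever merging them.

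## 5. Four or more weights

### 5.1. A lower bound for asymptotically exact policies

We return to the trapezoid at the beginning of Section 4. A fourth weight lets us remove its lightest vertex, so that the unstable representation becomes the only one available.

For an integer $A\ge2$, put $a\equiv4A$ and $N\equiv a(a+1)$, and define
$$\widetilde p\equiv\big(2a+1,\ a,\ a+1,\ N-A(2a+1)\big),\qquad p\equiv a\widetilde p+(-1,0,0,A-1),\qquad D\equiv aN. \tag{8}$$
Thus $D=\Theta(A^3)$. For example, $A=2$ gives $p=(135,64,72,305)$ and $D=576$.

**Lemma 6.** *Under (8), every pattern $x$ satisfies $x_1<a$, $x_4\le1$ and $\widetilde p^Tx\le N$. The patterns with $\widetilde p^Tx=N$ are exactly*
$$v\equiv(A-1,1,1,1),\quad v'\equiv(A,0,0,1),\quad y\equiv(0,a+1,0,0),\quad z\equiv(0,0,a,0).$$

*Proof.* We have $ap_1>D$, so $x_1<a$. Also $\widetilde p_4=8A^2+3A>N/2$, so $2p_4>D$ and $x_4\le1$. The capacity constraint reads
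$$a\,\widetilde p^Tx\le aN+x_1-(A-1)x_4 .$$
Since $x_1<a$ and $\widetilde p^Tx$ is an integer, it implies $\widetilde p^Tx\le N$. When $\widetilde p^Tx=N$, it is equivalent to $x_1\ge(A-1)x_4$. There are then two cases.

*Case 1.* $x_4=0$. We have $a(x_1+x_2)+(a+1)(x_1+x_3)=a(a+1)$. By coprimality one of the two sums vanishes, so $x=y$ or $x=z$.

*Case 2.* $x_4=1$. We have $ax_2+(a+1)x_3=(A-x_1)(2a+1)$ and $x_1\ge A-1$. If $x_1=A$, then $x=v'$. If $x_1=A-1$, then $x_2=x_3=1$ and $x=v$.

Conversely, all four vectors satisfy $\widetilde p^Tx=N$ and $x_1\ge(A-1)x_4$. □

**Theorem 4.** *For the four weights in (8), consider a policy that uses at most $(1+\frac1{4D})\,b^\star(q)$ bins whenever $b^\star(q)$ is large enough. The policy may know the updates in advance.*

$(I)$ *Its recourse is at least $A/2=\Omega(D^{1/3})$, even if only insertions occur.*

$(II)$ *If deletions are allowed, there is an infinite sequence of updates on which the average number of bins changed per update has lower limit at least $A/2$.*

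*Proof.* Let $f(x)\equiv Ax_4-x_1$. Then $f(v)=1$ and $f(v')=f(y)=f(z)=0$. By Lemma 6, $|f(x)|\le a$ for every pattern $x$.

Let $\sigma$ be any solution for a vector $q$. Each bin with a pattern other than $v,v',y,z$ contributes at least 1 to $Nb(\sigma)-\widetilde p^Tq$, and the other bins contribute 0. Summing $f$ over the bins, we get
$$|n_v(\sigma)-f(q)|\le a\big(Nb(\sigma)-\widetilde p^Tq\big). \tag{9}$$

Let $m$ be a large multiple of $N$, and put
$$q\equiv m(A-1)v'+\frac{mA}{a+1}\,y+\frac{mA}{a}\,z,\qquad q'\equiv q+me_4=mA\,v .$$
Both vectors are nonnegative integer combinations of the four patterns. Hence
$$m(A-1)\le b^\star(q)=\frac{\widetilde p^Tq}{N}\le\frac{\widetilde p^Tq'}{N}=b^\star(q')=mA .$$

Let $\sigma$ and $\sigma'$ be any solutions that the policy holds at $q$ and $q'$. For both of them, the right-hand side of (9) is at most $aN\cdot mA/(4D)=mA/4$. Since $f(q)=0$ and $f(q')=mA$, we obtain
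$$d(\sigma,\sigma')\ge n_v(\sigma')-n_v(\sigma)\ge\frac{3mA}4-\frac{mA}4=\frac{mA}2 .$$
The vector $q'$ is reached from $q$ by $m$ insertions, which proves $(I)$. Going back and forth between $q$ and $q'$ forever proves $(II)$. □

The theorem applies to every asymptotically exact policy, and in particular to every policy with finite error, however this error depends on $p$ and $D$. It extends to $C>4$, for large $A$, by adding weights that are never used.

### 5.2. Allowing a relative error

Take the largest $A$ with $1/(4D)\ge\varepsilon$ in Theorem 4. It follows that, for $C\ge4$, the asymptotic ratio $1+\varepsilon$ may require recourse $\Omega(\varepsilon^{-1/3})$. A routine smoothing argument gives a polynomial bound in the other direction.

**Theorem 5.** *Let $K\equiv C2^{C+1}$ and $0<\varepsilon\le1$. For any $C$ weights and any capacity, there is a memoryless policy that uses at most $(1+\varepsilon)b^\star(q)+K$ bins and has recourse at most $16C/\varepsilon+16+2K$.*

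*Proof.* Let $\lambda$ be given by (2) for any triangulation. For $k\in\mathbb Z$, put $h_k\equiv\varepsilon2^{k-1}/C$. Let $\lambda^k$ be the multilinear interpolation of the values of $\lambda$ on the nonnegative points of the grid $h_k\mathbb Z^C$.

Let $\theta_k$ be the piecewise linear hat function that equals 1 at $2^k$ and vanishes outside $(2^{k-1},2^{k+1})$. These functions sum to 1 on the positive reals. Define $\mu(0)\equiv0$ and, for $q\ne0$,
$$\mu(q)\equiv\sum_k\theta_k(\widetilde b(q))\,\lambda^k(q).$$
At most two terms are nonzero, so $\mu(q)$ has at most $K$ nonzero entries. Interpolation preserves linear functions, so $\sum_v\mu_v(q)v=q$.

By (1), $\widetilde b$ is 1-Lipschitz in the $\ell_1$ norm. Hence, if $\theta_k(\widetilde b(q))>0$, the values of $\lambda$ at the corners of the grid cell of $q$ have $\ell_1$ norm at most
$$\widetilde b(q)+Ch_k\le(1+\varepsilon)\widetilde b(q)\le2^{k+2}.$$
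It follows that $\|\mu(q)\|_1\le(1+\varepsilon)\widetilde b(q)$. It also follows that the partial derivatives of $\lambda^k$ at $q$, where they exist, have norm at most $2^{k+3}/h_k=16C/\varepsilon$.

The slopes of $\theta_k$ are at most $2^{1-k}$ in absolute value, so the variation of the two weights $\theta_k$ adds at most 16. Since $\mu$ is continuous, integrating along a coordinate direction gives
$$\|\mu(q+e_j)-\mu(q)\|_1\le16C/\varepsilon+16 .$$

The policy fills $\lfloor\mu_v(q)\rfloor$ bins with each pattern $v$, and packs the remainder in at most $K$ bins, as in Case $(ii)$ of Algorithm 1. The rounding and the remainder add at most $K$ each to the recourse. □

## 6. Conclusions and open questions

We have determined the least error that can be maintained in BP$C$ with a recourse independent of the weights and the capacity. We close with some comparisons and with the questions that remain.

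- For $C\le3$, Theorems 1 and 2 give constant error and constant recourse at the same time. Sensitivity analysis [2] gives only the first, and robust approximation schemes [1] only the second. We do not claim that the constants 3 and 11 are best possible.

- For every fixed $C$, an optimal solution of a single instance can be found in polynomial time [6]. Theorem 3 shows that the additional bin in the three-weight guarantee of [5] is nevertheless needed once solutions must be updated with bounded recourse. The obstacle is combinatorial and does not depend on computing power.

- Theorem 3 uses deletions, and it concerns the most expensive update. We do not know whether three weights can be kept optimally packed with bounded *average* recourse, or with bounded recourse under insertions only.

- For fixed $C\ge4$, the recourse needed for the asymptotic ratio $1+\varepsilon$, in the worst case over $p$ and $D$, lies between $\Omega(\varepsilon^{-1/3})$ and $O(\varepsilon^{-1})$. The right exponent is open, already for $C=4$.
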